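# A Short Proof of the Benefits of Large Learning Rates for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits a theorem of Beugnot, Mairal and Rudi (2022) on early-stopped gradient descent for quadratic objectives in a Hilbert space. The theorem bounds the risk obtained with a large learning rate by $34\,\kappa_U/\kappa_T$ times the risk obtained with a small one, where $\kappa_T$ and $\kappa_U$ are the condition numbers of the train and test objectives. We derive it from the triangle inequality and one lemma, which treats both learning rates at once and is proved by two chains of inequalities. The argument gives the constant $32$ and dispenses with one hypothesis. We also correct one term in the original accuracy threshold, and show by an example that a correction is necessary.

## 1. Introduction

Two runs of gradient descent may reach the same training loss and yet have very different test losses, because the step size decides from which direction the minimizer is approached. Beugnot et al. (2022) quantify this effect when the training objective $F$ and the risk $R$ are quadratic functions on a separable Hilbert space $\mathcal H$:

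$$
F(\theta)=\tfrac12\|\theta-\theta^\star\|_T^2,\qquad R(\theta)=\tfrac12\|\theta-\nu^\star\|_U^2. \tag{1}
$$

Here $T$ and $U$ are positive definite operators and $\|x\|_T^2=\langle x,Tx\rangle$. As in their analysis, the additive constant in $F$ is set to zero. We give a simpler proof of their main result, with a slightly better constant.

**Theorem 1 (Informal version of the main result).** *Run gradient descent on $F$ with a big step size and with a small one, until the training loss reaches a suitable level $\alpha$. The two outputs $\theta_b$ and $\theta_s$ satisfy*

$$
R(\theta_b)\le 32\,\frac{\kappa_U}{\kappa_T}\,R(\theta_s).
$$

**Summary of contributions.** The original proof treats the two step sizes separately. For each, it compares three critical times and then carries a decomposition along eigenvectors through the norm of $U$. We replace this by a single lemma that compares $\|\theta_t-\theta^\star\|^2$ with $F(\theta_t)$. The point is that one coordinate, that of the smallest eigenvalue, bounds the duration of *both* runs. The complete proof is in Appendix A and uses no outside result.

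We keep the original assumptions, including the explicit threshold on $\alpha$, with one correction. That threshold involves the second largest contraction factor of gradient descent, and the printed formula misidentifies this factor for some of the small step sizes (Remark 3). For those step sizes the literal statement can fail (Appendix B). For all others, our threshold is exactly the printed one.

## 2. Related Work

We know of no proof of this theorem other than the original one. Several of the ideas we use come from earlier work, as follows.

**Large learning rates in convex problems.** Nakkiran (2020) showed that early stopping, combined with a mismatch between train and test losses, can favor a large initial step size. In his analysis of gradient flow, the slow coordinates bound the stopping time from below, and this bound controls the other coordinates. Our lemma follows that pattern. The statement, the assumptions, the threshold $\alpha_1$ and the use of the triangle inequality around $\theta^\star$ are due to Beugnot et al. (2022).

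**Rayleigh quotients and the power method.** Wu et al. (2021) measure the directional bias of stochastic and plain gradient descent by a Rayleigh quotient, and deduce comparisons of estimation errors on level sets. Luo et al. (2022) extend this to kernel regression with diagonally dominant Gram matrices. We borrow their point of view. The geometric decay of the non-dominant coordinates is the standard estimate for the power method (Golub and Van Loan, 2013), and it also appears in the original proof. Tappenden and Takáč (2022) discuss gradient descent as a power method, and Bégout et al. (2026) study directional alignment beyond quadratics.

## 3. Main Result

### 3.1 Settings and notations

**Gradient descent updates.** Both runs start from the same point $\theta_0$ and follow $\theta_{t+1}=\theta_t-\eta T(\theta_t-\theta^\star)$, with $\eta=\eta_b$ or $\eta=\eta_s$.

**Assumption 1 (Finite-dimensional dynamics).** *The vector $\theta_0-\theta^\star$ lies in a $T$-invariant subspace $\mathcal H_n$ of dimension $n\ge2$. On $\mathcal H_n$, the operator $T$ has orthonormal eigenvectors $e_1,\dots,e_n$ with eigenvalues $1=\sigma_1>\dots>\sigma_n=1/\kappa_T$, and the quadratic form of $U$ has extreme eigenvalues $1$ and $1/\kappa_U\le 1$.*

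The normalization is that of Beugnot et al. (2022), who impose the condition on $\theta_0-\theta^\star$ in their Appendix A.1. For all $x\in\mathcal H_n$, we thus have

$$
\|x\|^2/\kappa_T\le\|x\|_T^2\le\|x\|^2,\qquad \|x\|^2/\kappa_U\le\|x\|_U^2\le\|x\|^2. \tag{2}
$$

**Assumption 2 (Learning rate).** $\;0<\eta_s<\dfrac{2}{\sigma_1+\sigma_n}<\eta_b<\dfrac2{\sigma_1}$.

**Assumption 3 (Initialization).** *The coordinates $\iota_i=\langle\theta_0-\theta^\star,e_i\rangle$ satisfy $\iota_1\neq0$ and $\iota_n\ne0$.*

**Attenuation coefficients.** Let $A_i(\eta)=|1-\eta\sigma_i|$. After $t$ steps, the coordinates $\mu_i=\langle\theta_t-\theta^\star,e_i\rangle$ satisfy

$$
\mu_i^2=\iota_i^2A_i^{2t},\qquad 2F(\theta_t)=\sum_{i=1}^n\sigma_i\mu_i^2. \tag{3}
$$

Under Assumption 2, all the $A_i$ are less than $1$. The unique largest one is $A_1$ for $\eta_b$, and $A_n$ for $\eta_s$. The gap

$$
g=\min\left\{\log\frac{A_1(\eta_b)}{\max_{i>1}A_i(\eta_b)},\ \log\frac{A_n(\eta_s)}{\max_{i<n}A_i(\eta_s)}\right\} \tag{4}
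$$

is therefore positive. A zero denominator gives the value $+\infty$.

**Definition 2 (Upper bound on $\alpha$).** *Set $\alpha_1=\frac12\sigma_n\iota_n^2\,M^{-1/g}$, where*

$$
M=\frac{\|\theta_0-\theta^\star\|^2\max\{16n\kappa_U,\,4\kappa_T\}}{\min\{\iota_1^2,\iota_n^2\}}+\frac1{1-\eta_s\sigma_n}+\frac1{\eta_b\sigma_1-1}.
$$

All three terms of $M$ are positive. Only the part involving $4\kappa_T$ will be used.

**Assumption 4 (Target accuracy and model error).**

$$
0<\alpha\le\alpha_1\qquad\text{and}\qquad\frac{R(\theta^\star)}{\alpha}\le\min\Big\{\frac14,\ \frac{\kappa_T}{72\kappa_U}\Big\}.
$$

**Remark 3 (The corrected term).** The formula for $\alpha_1$ printed by Beugnot et al. (2022) has $1-\eta_s\sigma_{n-1}$ where (4) has $\max_{i<n}A_i(\eta_s)$. The maximum appears to be what they intend: they describe this quantity as the second biggest attenuation coefficient, and write it as a maximum in their Section 3.4. Since

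$$
\max_{i<n}A_i(\eta_s)=\max\{1-\eta_s\sigma_{n-1},\ \eta_s\sigma_1-1\},
$$

the two formulas agree whenever $\eta_s\le2/(\sigma_1+\sigma_{n-1})$, and in particular whenever $\eta_s\le1/\sigma_1$. Appendix B shows that the printed formula does not suffice in the remaining range.

### 3.2 The Main Theorem

**Theorem 4 (Benefits of large learning rates).** *Suppose that Assumptions 1–4 hold. Let $\theta_b$ and $\theta_s$ be the first iterates with $F(\theta_t)\le\alpha$ for the step sizes $\eta_b$ and $\eta_s$, and suppose that $F(\theta_s)\ge\alpha/2$. Then*

$$
R(\theta_b)\le4\alpha\qquad\text{and}\qquad R(\theta_s)\ge\frac{\alpha}{8}\,\frac{\kappa_T}{\kappa_U}.
$$

*Consequently, as $R(\nu^\star)=0$,*

$$
R(\theta_b)-R(\nu^\star)\le32\,\frac{\kappa_U}{\kappa_T}\,\big(R(\theta_s)-R(\nu^\star)\big).
$$

### 3.3 Discussion

**Comparison with the original statement.** The original theorem has the constant $34$ and also assumes $F(\theta_b)\ge\alpha/2$. Theorem 4 keeps its generality: $\kappa_T$ is arbitrary, $T$ and $U$ need not commute, and $\theta^\star$ may differ from $\nu^\star$.

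**Comparison with the original proof.** We need no upper bound on the stopping times and no discussion of their feasibility. We also never estimate individual components in the norm of $U$, which is where the factors $n\kappa_U$ arose.

Two gaps of the original argument disappear as well. First, it times the big step size with the coordinate along $e_1$, so it needs $\alpha_1$ to lie below a second threshold with prefactor $\sigma_1\iota_1^2$. That comparison fails as $\iota_1\to0$ when the minimum in (4) is attained by $\eta_b$. Second, its last step bounds a numerator by $3/2$ and a denominator by $1/2$, which gives $17\times3$ rather than $17\times2$.

**Implications in classification.** For kernel classification with low noise, Beugnot et al. (2022) measure the error in the Hilbert norm, so $U$ is the identity. Theorem 4 then recovers their corollary in the form $R(\theta_b)\le32R(\theta_s)/\kappa_T$.

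### 3.4 Sketch of proof for the main result

**One clock for both runs.** Unless $\kappa_T$ is small, the coordinate along $e_n$ shrinks by a factor less than $e$ per step, for either step size. Reaching the level $\alpha_1$ therefore takes at least $(\log M)/(2g)$ steps. By then, the coordinate $j$ with the largest $A_j$ dominates, and $\|\theta_t-\theta^\star\|^2$ is within $25\%$ of $2F(\theta_t)/\sigma_j$.

**From distances to risks.** The squared distance to $\theta^\star$ is thus at most of order $\alpha$ for $\theta_b$, and at least of order $\kappa_T\alpha$ for $\theta_s$. When $\kappa_T$ is small, (2) gives the same conclusion directly. The triangle inequality turns these two estimates into bounds on $R$.

## 4. Conclusion

In the model (1), the benefit of a large learning rate comes down to one scalar fact. At the stopping time, the Rayleigh quotient of $T$ at $\theta_t-\theta^\star$ is comparable to $\sigma_1$ for a big step size, and to $\sigma_n$ for a small one. The test objective enters only through the equivalence of norms (2) and the triangle inequality.

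## Overview of the appendix

- Appendix A contains the complete proof of Theorem 4.
- Appendix B gives the counterexample announced in Remark 3. The proof does not depend on it.

## Appendix A. Proof of main result

### A.1 One estimate for both learning rates

**Lemma 5 (Distance and training loss).** *Under Assumptions 1–3, suppose that either*

- *$\eta=\eta_b$, $j=1$ and $\kappa_T\ge16/5$, or*
- *$\eta=\eta_s$, $j=n$ and $\kappa_T\ge9/4$.*

*Then every iterate with $F(\theta_t)\le\alpha_1$ satisfies*

$$
\tfrac32F(\theta_t)\le\sigma_j\|\theta_t-\theta^\star\|^2\le\tfrac52F(\theta_t).
$$

**Proof.** Assumption 2 gives $\eta_b\sigma_n<2/\kappa_T$ and $\eta_s\sigma_n<2/(\kappa_T+1)$. In both cases, it follows that $A_n(\eta)>3/8>1/e$. Also $A_n(\eta_b)>0$, so $g$ is finite. By (3) and Definition 2,

$$
\sigma_n\iota_n^2\,e^{-2t}\le\sigma_n\mu_n^2\le2F(\theta_t)\le\sigma_n\iota_n^2\,M^{-1/g}.
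$$

Hence $e^{-2gt}\le1/M\le\sigma_n\iota_j^2/(4\|\theta_0-\theta^\star\|^2)$. For $i\ne j$, we have $|\sigma_j-\sigma_i|\le1$, and $A_i\le e^{-g}A_j$ by (4). Therefore

$$
\Big|\sigma_j\|\theta_t-\theta^\star\|^2-2F(\theta_t)\Big|
\le\sum_{i\ne j}\mu_i^2
\le\|\theta_0-\theta^\star\|^2e^{-2gt}A_j^{2t}
\le\frac{\sigma_n\mu_j^2}{4}
\le\frac{F(\theta_t)}2.\qquad\blacksquare
$$

### A.2 From distances to risks

**Proof of Theorem 4.** Let $d=\|\theta^\star-\nu^\star\|_U$. Assumption 4 gives

$$
d\le\sqrt{\alpha/2}\qquad\text{and}\qquad d\le\tfrac16\sqrt{\alpha\kappa_T/\kappa_U}.
$$

**Upper bound for the big learning rate.** By (2) and the triangle inequality, $2R(\theta_b)\le(\|\theta_b-\theta^\star\|+d)^2$.

If $\kappa_T\ge16/5$, Lemma 5 and the first bound on $d$ give

$$
2R(\theta_b)\le\big(\sqrt{5/2}+\sqrt{1/2}\big)^2\alpha\le6\alpha.
$$

Otherwise, we use $\|\theta_b-\theta^\star\|^2\le2\kappa_T\alpha$, from (2), together with the second bound on $d$ and $\kappa_U\ge1$:

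$$
2R(\theta_b)\le\big(\sqrt2+\tfrac16\big)^2\kappa_T\alpha\le\tfrac52\cdot\tfrac{16}5\,\alpha=8\alpha.
$$

In both cases, $R(\theta_b)\le4\alpha$.

**Lower bound for the small learning rate.** Recall that $F(\theta_s)\ge\alpha/2$. If $\kappa_T\ge9/4$, Lemma 5 gives $\|\theta_s-\theta^\star\|^2\ge\frac34\kappa_T\alpha$. Otherwise, (2) gives $\|\theta_s-\theta^\star\|^2\ge\alpha$. In both cases, $\|\theta_s-\theta^\star\|^2\ge\frac49\kappa_T\alpha$. By (2) and the triangle inequality,

$$
\sqrt{2R(\theta_s)}\ge\frac{\|\theta_s-\theta^\star\|}{\sqrt{\kappa_U}}-d\ge\Big(\frac23-\frac16\Big)\sqrt{\frac{\alpha\kappa_T}{\kappa_U}}.
$$

This is $R(\theta_s)\ge\alpha\kappa_T/(8\kappa_U)$. $\blacksquare$

## Appendix B. Why the threshold needs a correction

Let $\tilde\alpha_1$ denote the printed threshold, that is, Definition 2 with $1-\eta_s\sigma_{n-1}$ in place of $\max_{i<n}A_i(\eta_s)$ in (4).

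**Proposition 6.** *There is an instance that satisfies Assumptions 1–4 with $\tilde\alpha_1$ in place of $\alpha_1$, has $F(\theta_b),F(\theta_s)\in[\alpha/2,\alpha]$, and has $R(\theta_b)>34\frac{\kappa_U}{\kappa_T}R(\theta_s)$.*

**Proof.** Take $\mathcal H=\mathcal H_3=\mathbb R^3$, $\theta^\star=\nu^\star=0$, $\theta_0=(1,1,1)$, and

$$
T=\operatorname{diag}(1,\ 0.002,\ 0.001),\qquad U=\operatorname{diag}(1,\ 3/4,\ 1/2).
$$

Then $34\kappa_U/\kappa_T=0.068$. Let $\eta_c=2/1.001$ and fix $\eta_b\in(\eta_c,2)$. As a function of $\eta_s$, the threshold $\tilde\alpha_1$ is positive and continuous on the closed interval $[1.9,\eta_c]$. Fix $\alpha>0$ smaller than both its minimum and $F(\theta_0)$.

For every $\eta_s\in[1.9,\eta_c)$, the assumptions hold. All attenuation coefficients of both runs are at least $0.9$, so each step multiplies $F$ by at least $0.81$. Both runs therefore stop with $F\in[\alpha/2,\alpha]$.

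The coefficients of the run with step size $\eta_s$ are at most $0.9981$, so its stopping time is bounded by some $N$ independent of $\eta_s$. Since $A_3(\eta_s)/A_1(\eta_s)$ decreases to $1$ as $\eta_s\uparrow\eta_c$, we can choose $\eta_s$ with $(A_3/A_1)^{2N}\le2$. The coordinates of $\theta_s$ then satisfy $\mu_2^2\le\mu_3^2\le2\mu_1^2$, and so

$$
R(\theta_s)\le\tfrac12\|\theta_s\|^2\le\tfrac52\mu_1^2\le5F(\theta_s)\le5\alpha.
$$

On the other hand, $U\succeq T$ gives $R(\theta_b)\ge F(\theta_b)\ge\alpha/2$. Hence $R(\theta_b)/R(\theta_s)\ge0.1>0.068$. $\blacksquare$
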